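# A Multiplicative Spectral Theorem for Node Sampling, with Applications to Geometric, Small-World and Dual Radio Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the links of a network are determined by independent node states, such as positions, radio types or failures, the links across a cut are correlated. We compare such a network on at most $n$ nodes with a deterministic *mean network*. Suppose that the mean network is connected and has degrees at least $K$. Suppose also that, after one step of smoothing, no node dissipates more than a fraction $1/K$, and no link more than a fraction $1/K^2$, of the energy of a potential. If $K$ exceeds a large multiple of $\ln n$, then with high probability the mean network predicts the energy of every electrical flow, and every normalized Laplacian eigenvalue below $1/2$, within a *factor* $1\pm O(\sqrt{\ln n/K})$. The parameter $K$ has the order of the expected degree for random induced subgraphs of connected vertex- and edge-transitive graphs, and for all nonincreasing link weights on spheres of any dimension. For dual radio networks whose short-range degree is well above $\ln n\cdot\ln(4r_L/r_S)$, where $r_S\le r_L$ are the two ranges, we obtain the max-flow min-cut capacity exactly.

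## I. Introduction

The rate at which a source can multicast through a network is the smallest of its minimum cuts to the terminals [1], [2]. When the topology is random, one would like to read this rate, and the other global parameters of the network, off a deterministic average. For independent links this is possible. Karger [3] showed that every cut is close to its expectation once the smallest expected cut is much larger than $\ln n$. Spielman and Srivastava [4] showed that the whole Laplacian is preserved within a factor $1\pm\epsilon$ once every link has small effective resistance. This controls cuts, electrical flows, random walks and the speed of distributed averaging together.

In a wireless network, however, it is the nodes that are random, and all links at a node depend on its state. Following Ramamoorthy, Shi and Wesel [5], Costa and Barros [6] sought a general theorem that tolerates correlated links. They assumed *independence-in-cut*: the links crossing any one cut are independent. Networks built from identically distributed node states almost never have this property. The four links of a 4-cycle cross a common cut, and by the 4-cycle criterion for quasirandomness [7] they are independent only if the connection probability is constant. We prove a general theorem for such networks, in the stronger spectral form.

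- *A sampling theorem for nodes:* Under a condition that excludes bottleneck nodes and links, we determine the energy of every electrical flow and every eigenvalue below $1/2$ up to a factor $1\pm\epsilon$. Eigenvectors are controlled in terms of relative eigenvalue gaps. No metric, smoothness or lower bound on the spectral gap is assumed.
- *Symmetric, small-world and geometric networks:* For three broad classes, the condition only asks that the expected degree be well above $\ln n$. On spheres, the constants depend on neither the dimension nor the nonincreasing connection function.
- *Dual radio networks:* Under the degree condition of the abstract, the capacity equals the smallest degree of the source and terminals, on the torus and on the square. This corrects [6, Theorem 4]. On the torus, when $r_L^3\ll r_S$, a quadratic dependence on the fraction of dual devices appears in the spectral gap instead.

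Earlier spectral results for general kernels, such as [8], [9], have additive errors. These say nothing about the low eigenvalues of a sparse spatial network. A planar geometric graph of degree $d$ has a gap of order $d/n$, far below the additive error of order $d^{-1/2}$ when $d$ is small. Relative errors are known on manifolds and Euclidean domains of fixed dimension, through transport maps, Taylor expansions or homogenization [10]–[12]. For one fixed eigenvalue in those settings, the known rates can be better than ours. In Euclidean domains, connectivity and Cheeger constants are also understood [13], [14].

For arbitrary graphs, the closest precursor is due to Chen, Khanna and Li [15, Section 11]. They use matrix martingales to show that an expander of large minimum degree keeps good expansion under vertex sampling. Lower bounds on connectivity and vertex expansion after vertex sampling are given in [16], [17]. These results do not identify the sampled spectrum.

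Our proof borrows four ideas. Measuring random operators in the energy norm comes from [4]. Splitting the nodes at random is standard decoupling [18]. Separating the first terms of the Green's function is used for single resistances in [19]. Lemma 5 is a variant of Foster's identity [20].

Section II contains the general theorem. Section III verifies its hypothesis for symmetric, small-world and geometric networks, Section IV treats dual radio networks, and Section V concludes.

## II. Main Result

We write $x=(1\pm\epsilon)y$ for $(1-\epsilon)y\le x\le(1+\epsilon)y$.

**Definition 1 (Node-state network).** Let $\Omega$ be a standard Borel space, $W:\Omega^2\to[0,1]$ a symmetric measurable function, and $\nu_1,\dots,\nu_n$ measures on $\Omega$ of mass at most one. Independently for each $v$, node $v$ is present with a state $X_v\in B$ with probability $\nu_v(B)$, and is absent with probability $1-\nu_v(\Omega)$. The network $G$ consists of the set $V$ of present nodes, with a link of capacity $w_{uv}=W(X_u,X_v)$ between distinct nodes and no loops. We require that either

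1. all $\nu_v$ are equal, or
2. $W=0$ almost everywhere for each measure $\nu_v\otimes\nu_v$.

The first case includes geometric and dual radio networks. The second includes random induced subgraphs of any loopless weighted graph: take $\Omega$ to be its vertex set and $\nu_v=p_v\delta_v$. If $W$ takes only the values 0 and 1, then $G$ is an unweighted graph.

**Definition 2 (Mean network).** The mean network is $(\Omega,\mu,W)$, where $\mu=\sum_v\nu_v$. Its degree, averaging operator and energy are
$$d(x)=\int W(x,y)\,d\mu(y),\qquad P\varphi(x)=\frac1{d(x)}\int W(x,y)\varphi(y)\,d\mu(y),$$
$$\mathcal E(\varphi)=\frac12\iint W(x,y)(\varphi(x)-\varphi(y))^2\,d\mu(x)\,d\mu(y).$$
Functions on $\Omega$ carry the norm $\|\varphi\|^2=\int d(x)\varphi(x)^2\,d\mu(x)$. Then $P$ is a self-adjoint contraction and $\mathcal E(\varphi)=\langle\varphi,(I-P)\varphi\rangle$. The mean network is *connected* if $\mathcal E$ vanishes only on constants. The resistance between the neighborhoods of $x$ and $y$ is
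$$\rho(x,y)=\sup_\varphi\frac{(P\varphi(x)-P\varphi(y))^2}{\mathcal E(\varphi)}.$$

**Definition 3.** A connected mean network is *$K$-spread* if, for all $x$, $y$ and $\varphi$,

- (S1) $d(x)\ge K$;
- (S2) $\int W(x,y)(P\varphi(x)-P\varphi(y))^2\,d\mu(y)\le\mathcal E(\varphi)/K$;
- (S3) $W(x,y)\rho(x,y)\le1/K^2$.

Condition (S2) limits the energy that a smoothed potential dissipates at one node, and (S3) does the same for one link. By (S1), $P$ is Hilbert–Schmidt. Connectedness then makes $I-P$ invertible on the functions orthogonal to constants.

Put $d_v=d(X_v)$ and $\deg v=\sum_uw_{uv}$. A *demand* is a vector $b\in\mathbb R^V$ with sum zero. Let $R_G(b)$ be the least energy $\sum_{\{u,v\}}f_{uv}^2/w_{uv}$ of a flow whose net outflows are $b$. We compare it with
$$R_W(b)=\sum_v\frac{b_v^2}{d_v}+\sum_{u\ne v}\frac{b_ub_vW(X_u,X_v)}{d_ud_v}+\sup_\varphi\frac{\big(\sum_vb_vP\varphi(X_v)\big)^2}{\mathcal E(\varphi)},\tag{1}$$
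where the middle sum is over ordered pairs. This quantity involves only the mean network and the states of the nodes at which $b$ is nonzero.

The eigenvalues of $G$ are those of $f\mapsto f(v)-\sum_uw_{uv}f(u)/\deg v$, and those of the mean network are the eigenvalues of $I-P$. We list the eigenvalues below $1/2$ in increasing order, with multiplicity, as $\lambda_k(G)$ and $\lambda_k(W)$. Both lists are continued with the value $1/2$.

**Theorem 1.** *For every $a>0$ there is a constant $c_a$ with the following property. Suppose that the mean network is $K$-spread and that $\epsilon=c_a\sqrt{\ln n/K}\le1/2$. Then, with probability at least $1-n^{-a}$, the network $G$ is connected and the following hold.*

*(i) $R_G(b)=(1\pm\epsilon)R_W(b)$ for every demand $b$.*

*(ii) $\lambda_k(G)=(1\pm\epsilon)\lambda_k(W)$ for every $k$.*

*(iii) Let $P\varphi=(1-\lambda)\varphi$ pointwise, with $0<\lambda\le1/2$. Put $f(v)=\varphi(X_v)$ and let $0<\gamma\le1$. In the norm $\|f\|_G^2=\sum_v f(v)^2\deg v$, the vector $f$ is within $\epsilon\|f\|_G/\gamma$ of the span of the eigenvectors of $G$ with eigenvalues $(1\pm\gamma)\lambda$.*

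For example, the effective resistance between any two nodes $s,t$ is
$$(1\pm2\epsilon)\big(1/d_s+1/d_t+\rho(X_s,X_t)\big).$$
The proof also gives exact values for the maximum flow $C_{s;t}$ from $s$ to $t$.

**Corollary 1.** *There is $c'>0$, depending only on $a$, such that the following conclusions may be added to Theorem 1. Every node has $\deg v=(1\pm\epsilon)d_v$, and*
$$C_{s;t}=\min\{\deg s,\deg t\}$$
*for every pair with $\rho(X_s,X_t)\min\{d_s,d_t\}\le c'$. If $W$ takes only the values 0 and 1, this equality also holds for every pair with $\min\{d_s,d_t\}\le c'K^2$.*

**Corollary 2.** *In Theorem 1, suppose also that $\rho(x,y)\le1/K$ whenever $W(x,y)>0$. Given the states, join each pair $u,v$ by a unit link with probability $w_{uv}$, independently. Then (i) and (ii) hold for the resulting graph, with a larger $c_a$.*

**Remark 1.** Neither (S2) nor (S3) can be omitted. First, take two cliques of mass about $n/2$, joined only through a state of mass one that is adjacent to everything. This satisfies (S1) and (S3) with $K$ of order $\sqrt n$. Second, take two cliques of size $n/2$ joined by a perfect matching, and keep each vertex with probability $\sqrt{2/n}$. By Lemma 5 below, this satisfies (S1) and (S2) with $K$ of order $\sqrt n$. In both examples, $G$ is disconnected with probability about $1/e$.

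The proofs rest on three lemmas. Put $\delta=\sqrt{\ln n/K}$. In this section, $\lesssim$ and $O(\cdot)$ hide factors that depend only on $a$. By taking $c_a$ large, we may assume that $\delta$ is small and $K$ is large. Since $K\le n$, we have $1/n\le1/K\le\delta$. We identify quadratic forms with self-adjoint operators.

**Lemma 1 (Operator Bernstein inequality, from [21], [22]).** *Let $Z_1,\dots,Z_m$, with $m\le n^2$, be independent positive semidefinite operators on a separable Hilbert space. Suppose that*
$$\|Z_i\|\le\alpha,\qquad \operatorname{tr}Z_i\le n^2\alpha,\qquad \Big\|\sum_i EZ_i\Big\|\le\beta,\qquad \beta\ge\alpha\ln n.$$
*For each $\ell>0$ there is $C_\ell$ such that $\|\sum_i(Z_i-EZ_i)\|\le C_\ell\sqrt{\alpha\beta\ln n}$ with probability at least $1-n^{-\ell}$.*

*Proof.* Theorem 7.7.1 of [21] concerns independent centered Hermitian matrices $Y_i\preceq\alpha I$ with $\sum_iEY_i^2\preceq U$. For $t\ge\|U\|^{1/2}+\alpha/3$, it gives
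$$\Pr\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}U}{\|U\|}\exp\Big(\frac{-t^2/2}{\|U\|+\alpha t/3}\Big).$$
Take $Y_i=\pm(Z_i-EZ_i)$ and $U=\alpha\sum_iEZ_i+\alpha\beta\Pi$, where $\Pi$ is a rank-one projection. Then $\alpha\beta\le\|U\|\le2\alpha\beta$ and $\operatorname{tr}U/\|U\|\le n^4+1$, which proves the finite-dimensional case. The general case follows by compressing to increasing finite-dimensional subspaces. ∎

On the Euclidean space $\mathbb R^V$, define
$$A_{uv}=\frac{w_{uv}}{\sqrt{d_ud_v}},\qquad H=\operatorname{diag}\Big(\frac{\deg v}{d_v}\Big),\qquad L=H-A.$$
If $y_v=\sqrt{d_v}f(v)$, then $\langle y,Ly\rangle=\sum_{\{u,v\}}w_{uv}(f(u)-f(v))^2$. We pass from the mean network to $G$ by the map
$$(T\varphi)_v=\sqrt{d_v}\,P\varphi(X_v).$$

**Lemma 2.** *With probability at least $1-n^{-a}$, for all $\varphi$, $\psi$ and $v\in V$,*
$$\|H-I\|\lesssim\delta,\tag{2}$$
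$$\|T^*T-P^2\|\lesssim\delta,\tag{3}$$
$$\|TT^*-A^2\|\lesssim\delta,\tag{4}$$
$$\|LT\varphi-T(I-P)\varphi\|\lesssim\delta\,\mathcal E(\varphi)^{1/2},\tag{5}$$
$$|\langle T\varphi,LT\psi\rangle-\mathcal E(P\varphi,P\psi)|\lesssim\delta\,\mathcal E(\varphi)^{1/2}\mathcal E(\psi)^{1/2},\tag{6}$$
$$\sum_uw_{uv}(P\varphi(X_u)-P\varphi(X_v))^2\le2\mathcal E(\varphi)/K.\tag{7}$$

*Proof.* Terms involving an absent node are zero. Call an event *likely* if it fails with probability at most $n^{-\ell}$, where $\ell$ can be made as large as needed by adjusting constants. Let $\mathcal H$ be the Hilbert space of functions modulo constants, with squared norm $\mathcal E$.

*Step 1: sums over single nodes.* The rank-one form $\varphi\mapsto d(x)(P\varphi(x))^2$ is at most $\int W(x,y)\varphi(y)^2\,d\mu(y)\le\|\varphi\|^2/K$. Its integral over $x$ is $\|P\varphi\|^2$, and its sum over the nodes is $\|T\varphi\|^2$. By Lemma 1, (3) is likely.

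On $\mathcal H$, define
$$q_{xy}(\varphi)=W(x,y)(P\varphi(x)-P\varphi(y))^2,\qquad q_x=\int q_{xy}\,d\mu(y).$$
The form $q_{xy}$ has rank at most one and norm at most $K^{-2}$. The form $q_x$ has norm at most $1/K$ and trace at most $n/K^2$. Also $\int q_x(\varphi)\,d\mu(x)=2\mathcal E(P\varphi)\le2\mathcal E(\varphi)$. By Lemma 1, it is likely that
$$\Big|\sum_vq_{X_v}(\varphi)-2\mathcal E(P\varphi)\Big|\lesssim\delta\,\mathcal E(\varphi)\quad\text{for all }\varphi.\tag{8}$$

Fix a state $x$ and a set $J\subseteq\{1,\dots,n\}$. Apply Lemma 1 with $(\alpha,\beta)=(K^{-2},K^{-1})$ and with $(\alpha,\beta)=(1,d(x))$. It is likely that
$$\Big\|\sum_{v\in J}q_{xX_v}\Big\|\le\frac2K,\qquad\sum_{v\in J}W(x,X_v)\le2d(x).\tag{9}$$
Conditioning on the state of one node, and letting $J$ consist of the others, gives (7).

*Step 2: one split of the nodes.* Fix $J$ and reveal its nodes. Call a state $x$ *good* if (9) holds. By Fubini's theorem and Markov's inequality, it is likely that the other states have total $\mu$-measure at most $n^{-\ell}$. By Step 1, it is also likely that the sums in (3) and (8), restricted to $J$, have norm at most 3. Condition on such an outcome.

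Consider the positive semidefinite forms
$$B_x(g,\varphi)=\sum_{v\in J}W(X_v,x)\Big(\frac{g_v}{\sqrt{d_v}}+P\varphi(X_v)-P\varphi(x)\Big)^2,\qquad F_x(g)=\Big(\sum_{v\in J}\frac{g_vW(X_v,x)}{\sqrt{d_v\,d(x)}}\Big)^2$$
on $\mathbb R^n\oplus\mathcal H$ and $\mathbb R^n$, respectively. Their traces are always at most $4n/K$. For good $x$, their norms are at most $4/K$, by (9) and (S1). Moreover,
$$\int B_x\,d\mu(x)\le2\|g\|^2+6\mathcal E(\varphi),\qquad\int F_x\,d\mu(x)=\|T^*(g1_J)\|^2\le3\|g\|^2.$$

The nodes outside $J$ are independent, and it is likely that all their states are good. Setting the forms to zero at the other states changes their total expectation by at most $4n^{1-\ell}$ in norm. Lemma 1 therefore makes it likely that
$$\sum_{z\notin J}(B_{X_z}-EB_{X_z})\quad\text{and}\quad\sum_{z\notin J}(F_{X_z}-EF_{X_z})\tag{10}$$
have norm $O(\delta)$. Here each expectation is over node $z$ alone.

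*Step 3: averaging over splits.* The norms in (10) never exceed $8n^2$. By Markov's inequality, it is likely that Step 2 fails for at most a fraction $n^{-4}$ of the sets $J$. In that case, the averages of (10) over all $J$ have norm $O(\delta)$.

Let $\kappa=1/n$ in the first case of Definition 1 and $\kappa=0$ in the second. In both cases, almost surely,
$$W(X_v,x)\,d\nu_v(x)=\kappa\,W(X_v,x)\,d\mu(x).$$
For distinct $v,z$, the event $v\in J$, $z\notin J$ has probability $1/4$. Thus four times the first average is
$$\sum_v\Big[\sum_zw_{vz}\,\xi_v(X_z)^2-(1-\kappa)\int W(X_v,x)\,\xi_v(x)^2\,d\mu(x)\Big],$$
where $\xi_v(x)=g_v/\sqrt{d_v}+P\varphi(X_v)-P\varphi(x)$. By (8), the part proportional to $\kappa$ has norm $O(1/n)$. The rest equals
$$\langle g,(H-I)g\rangle+2\langle g,LT\varphi-T(I-P)\varphi\rangle+\Big(2\langle T\varphi,LT\varphi\rangle-\sum_vq_{X_v}(\varphi)\Big).$$
Each block of this form has norm $O(\delta)$. This proves (2) and (5). With (8) and polarization, it also proves (6).

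For $u\ne v$, the $(u,v)$ entry of the second average is $\frac18\big(A^2-(1-2\kappa)TT^*\big)_{uv}$. By (S1) and (2), the diagonal entries of this average, of $A^2$ and of $TT^*$ are all $O(1/K)$. Since $\|T\|\lesssim1$ by (3), we obtain (4). ∎

We now work on the event of Lemma 2. Put $e=T1$, so that $Le=0$. If $g\perp e$, then $T^*g$ is orthogonal to constants. Guided by the identity $(I-P)^{-1}=I+P+P(I-P)^{-1}P$, we define, for $g\perp e$,
$$Mg=(I+A)g+T(I-P)^{-1}T^*g,\qquad\Gamma(g)=\langle T^*g,(I-P)^{-1}T^*g\rangle.$$

**Lemma 3.** *The matrix $L$ is invertible on $e^\perp$, and $\langle g,L^{-1}g\rangle=(1\pm O(\delta))\langle g,Mg\rangle$ there. Moreover, every $y\in\mathbb R^V$ can be written as*
$$y=h+T\psi\quad\text{with}\quad\|h\|^2+\mathcal E(\psi)\lesssim\langle y,Ly\rangle.\tag{11}$$

*Proof.* For $g\perp e$, put
$$N(g)=\|g\|^2+\Gamma(g)=\sup_{h,\varphi}\frac{\langle g,h+T\varphi\rangle^2}{\|h\|^2+\mathcal E(\varphi)}.\tag{12}$$
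We have $\langle g,Mg\rangle=N(g)+\langle g,Ag\rangle$. Since $-H\preceq A\preceq H$, (2) gives $\|A\|\le2$. Since $I-P\preceq2I$, (4) gives $\|Ag\|^2\le2\Gamma(g)+O(\delta)\|g\|^2$. Using $|\langle g,Ag\rangle|\le\frac34\|g\|^2+\frac13\|Ag\|^2$, we obtain
$$N(g)/5\le\langle g,Mg\rangle\le2N(g).\tag{13}$$

We claim that $LMg-g$ is small in the norm (12). Let $N(g)=1$ and $\psi=(I-P)^{-1}T^*g$, so that $\mathcal E(\psi)=\Gamma(g)\le1$. By (2), (5) and (4), with errors measured in Euclidean norm,
$$LMg=L(I+A)g+LT\psi=(I-A^2)g+TT^*g+O(\delta)=g+O(\delta).$$
This handles the test vectors $h$ in (12).

Next, let $\mathcal E(\varphi)\le1$ and $\chi=(I-P)\varphi$, so that $\|\chi\|^2\le2$ and $\mathcal E(\chi)\le4$. By (2), (3) and (5), $\|AT\chi-TP\chi\|\lesssim\delta$. Using (5) once more,
$$\langle T\varphi,L(I+A)g\rangle=\langle(I+A)T\chi,g\rangle+O(\delta)=\langle T(I-P^2)\varphi,g\rangle+O(\delta).$$
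By (6),
$$\langle T\varphi,LT\psi\rangle=\langle P^2\varphi,(I-P)\psi\rangle+O(\delta)=\langle TP^2\varphi,g\rangle+O(\delta).$$
Adding these two equations gives $\langle T\varphi,LMg-g\rangle=O(\delta)$. Hence $N(LMg-g)\lesssim\delta^2N(g)$ for all $g\perp e$.

It follows that every eigenvalue of $LM$ on $e^\perp$ is $1+O(\delta)$. Let $M_0$ be the compression of $M$ to $e^\perp$, which is positive definite by (13). On $e^\perp$, the map $LM=LM_0$ is similar to $M_0^{1/2}LM_0^{1/2}$. This proves the first assertion.

Finally, by duality in (12), the least value of $\|h\|^2+\mathcal E(\psi)$ subject to $y=h+T\psi$ is
$$\sup_{g\perp e}\frac{\langle g,y\rangle^2}{N(g)}\lesssim\sup_{g\perp e}\frac{\langle g,y\rangle^2}{\langle g,L^{-1}g\rangle}=\langle y,Ly\rangle.\qquad∎$$

*Proof of Theorem 1.* By Lemma 3, the kernel of $L$ is one-dimensional, so $G$ is connected.

(i) Put $g_v=b_v/\sqrt{d_v}$. Then $R_G(b)=\langle g,L^{-1}g\rangle$ and $R_W(b)=\langle g,Mg\rangle$, so Lemma 3 applies.

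(ii) By (2) and the min-max principle, we may replace the eigenvalues of $G$ by those of $L$.

Suppose that $\tau=\lambda_k(W)<1/2$. On the span of the first $k$ eigenfunctions of $I-P$, we have $\|\varphi\|^2\le4\|P\varphi\|^2$ and $\mathcal E(\varphi)\le4\mathcal E(P\varphi)\le4\tau\|P\varphi\|^2$. By (3) and (6),
$$\|T\varphi\|^2\ge(1-O(\delta))\|P\varphi\|^2,\qquad\langle T\varphi,LT\varphi\rangle\le(1+O(\delta))\tau\|P\varphi\|^2.$$
So $T$ is injective on this span, and the $k$th eigenvalue of $L$ is at most $(1+O(\delta))\tau$.

Conversely, suppose that the $k$th eigenvalue of $L$ is $\tau<1/2$, with $k\ge2$. Let $g$ lie in the span of eigenvectors $2,\dots,k$, on which $(I-L)^2\succeq I/4$. By Lemma 3 and (2),
$$\Gamma(g)=\langle g,Mg\rangle-\langle g,(I+A)g\rangle\ge\langle g,L^{-1}(I-L)^2g\rangle-O(\delta)\langle g,L^{-1}g\rangle\ge\frac{1-O(\delta)}{\tau}\|(I-L)g\|^2.$$
By (2) and (4), $\|T^*g\|^2=(1\pm O(\delta))\|(I-L)g\|^2$. Thus $(I-P)^{-1}$ has Rayleigh quotient at least $(1-O(\delta))/\tau$ on a space of dimension $k-1$ orthogonal to constants. Hence $\lambda_k(W)\le(1+O(\delta))\tau$. The two bounds prove (ii).

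(iii) Normalize $\|\varphi\|=1$. Then $(T\varphi)_v=(1-\lambda)\sqrt{d_v}f(v)$, and $\|T\varphi\|$ has order one by (3). Decompose an arbitrary $y$ as in (11). From $\|\psi\|^2\le\|P\psi\|^2+2\mathcal E(\psi)$ and (3), we get $\|\psi\|\lesssim\|y\|$. Since $\mathcal E(\varphi)=\lambda$, estimates (2), (3), (5) and (6) give
$$|\langle y,(L-\lambda H)T\varphi\rangle|\lesssim\delta\sqrt\lambda\,\big(\|h\|+\mathcal E(\psi)^{1/2}\big)+\delta\lambda\|y\|\lesssim\delta\sqrt\lambda\,\langle y,(L+\lambda H)y\rangle^{1/2}.$$
Write $T\varphi=\sum_jc_jy_j$ in an $H$-orthonormal basis with $Ly_j=x_jHy_j$. After division by $\sqrt{d_v}$, the $y_j$ are the eigenvectors of $G$. Optimizing over $y$ yields
$$\sum_jc_j^2\frac{(x_j-\lambda)^2}{x_j+\lambda}\lesssim\delta^2\lambda.$$
The fraction is at least $\gamma^2\lambda/3$ whenever $|x_j-\lambda|\ge\gamma\lambda$. These indices therefore contribute $O(\delta^2/\gamma^2)$ to $\sum_jc_j^2$. ∎

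*Proof of Corollary 1.* The degree estimate is (2). For $S\subseteq V$, let $C(S)$ be the capacity of the cut, and put $w(v,S)=\sum_{u\in S}w_{uv}$. By (11), there is a function $\psi$ with
$$\mathcal E(\psi)+\sum_ud_u(1_S(u)-P\psi(X_u))^2\lesssim C(S).$$
Using (7) and $w_{uv}\le d_u/K$, we obtain, for every $v$,
$$w(v,S)(1-P\psi(X_v))^2+w(v,S^c)(P\psi(X_v))^2\lesssim C(S)/K.\tag{14}$$
Since $K$ is large, it follows that $\min\{w(v,S),w(v,S^c)\}\le C(S)/2$ for all $v$ and $S$.

Now suppose that $s\in S$, $t\notin S$ and $C(S)<\min\{\deg s,\deg t\}$. If $w(s,S)\le\frac12\deg s$, the last inequality, applied to $S'=S\setminus\{s\}$, gives
$$C(S)=\deg s+C(S')-2w(s,S')\ge\deg s,$$
a contradiction. So most of the degree of $s$ goes into $S$. Likewise, most of the degree of $t$ goes into $S^c$. By (14), $P\psi(X_s)-P\psi(X_t)\ge1/2$. Hence $\rho(X_s,X_t)C(S)\gtrsim1$, which contradicts the first condition if $c'$ is small.

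If $W$ takes only the values 0 and 1, label each node by the side that receives most of its degree, breaking ties arbitrarily. The labels of $s$ and $t$ differ and $G$ is connected, so some link $uv$ has labels 1 and 0. By (14), $P\psi$ is within $O(\sqrt{C(S)}/K)$ of the label at each end. By (S3), it changes by $O(\sqrt{C(S)}/K)$ along the link. Hence $C(S)\gtrsim K^2$, which contradicts the second condition. ∎

*Proof of Corollary 2.* This is the argument of [4]. Condition on states for which (i) holds. Every pair with $w_{uv}>0$ then has effective resistance at most $5/K$ in $G$. In the energy norm of $G$, the forms $(f(u)-f(v))^2$ contributed by the new links therefore have norm at most $5/K$. They are independent, and their expectations sum to the identity. By Lemma 1, the two energy forms agree within a factor $1\pm O(\delta)$. So do the degrees, the flow energies and the eigenvalues. ∎

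## III. Symmetric, Small-World and Geometric Networks

### A. Classes of Networks

**Definition 4 (Sampled symmetric network).** Take a connected graph on $n$ vertices that is vertex-transitive and edge-transitive, and keep each vertex independently with probability $p$. The mean degree $d$ is $p$ times the original degree.

**Definition 5 (Spherical network).** The states are uniform on the sphere $S^k$, with $k\ge1$. Two states at angle $\theta$ have $W=w(\theta)$, where $w$ is nonincreasing and the mean degree $d$ is positive.

This class contains threshold graphs, Gaussian weights and path-loss laws. If $k=1$, and $w$ equals 1 up to some angle and $q$ beyond it, then drawing links as in Corollary 2 gives the small world with shortcuts of [23], with its nodes placed at random on the ring.

**Definition 6 (Geometric network).** The states are identically distributed in a complete separable geodesic metric space. The weight $W$ vanishes beyond distance $r$ and is at least $1/2$ up to distance $r/2$. Every open ball of radius $r/16$ has $\mu$-mass at least $D>0$, and every ball of radius $3r$ has mass at most $\Lambda D$.

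This definition involves only one length scale and asks for no regularity of the density.

### B. Spread Bounds for These Networks

**Theorem 2.** *The mean network is $K$-spread with*

*(a) $K=\frac16\lambda_2(W)\inf_xd(x)$, for every connected mean network with $\inf_xd(x)>0$;*

*(b) $K=d/2$, for a sampled symmetric network;*

*(c) $K=d/16$, for a spherical network of any dimension;*

*(d) $K=cD/\Lambda$, for a geometric network, where $c>0$ is an absolute constant.*

**Remark 2.** In cases (b) and (c), the condition $d/\ln n\to\infty$ alone gives every low eigenvalue to first order, however small the gap. For an arbitrary graph with gap $\lambda$, sampled to minimum expected degree $d$, case (a) needs $\lambda d\gg\ln n$. An additive error of $\sqrt{\ln n/d}$ would need $\lambda^2d\gg\ln n$.

We use one local criterion and one consequence of symmetry.

**Lemma 4.** *Let the mean network be connected, with $d(x)\ge K$ for all $x$. Suppose that for every $x$ and $\varphi$ there is a number $m$ such that*
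$$\int W(y,z)(\varphi(z)-m)^2\,d\mu(z)\le\mathcal E(\varphi)/K\tag{15}$$
*for $y=x$ and for every $y$ with $W(x,y)>0$. Then the mean network is $K/6$-spread.*

*Proof.* By Jensen's inequality, (15) implies
$$(P\varphi(y)-m)^2\le\frac{\mathcal E(\varphi)}{K\,d(y)}.\tag{16}$$
So $\rho(x,y)\le4/K^2$ whenever $W(x,y)>0$. The left side of (S2) is at most
$$2\int W(x,y)(P\varphi(x)-\varphi(y))^2\,d\mu(y)+\frac2K\|(I-P)\varphi\|^2\le\frac{6\,\mathcal E(\varphi)}K,$$
because $m=P\varphi(x)$ minimizes the left side of (15) at $y=x$. ∎

**Lemma 5.** *Suppose that the mean network is connected, and that the bijections preserving $\mu$ and $W$ act transitively on $\Omega$. If the degree is $d>0$, then $\int W(x,y)\rho(x,y)\,d\mu(y)\le2/d$ for every $x$. In particular, (S2) holds with $K=d/2$.*

*Proof.* Let $e_i$ be an orthonormal eigenbasis of $P$ orthogonal to constants, with eigenvalues $\sigma_i$. Then
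$$\rho(x,y)=\sum_i\frac{(Pe_i(x)-Pe_i(y))^2}{1-\sigma_i}.$$
Therefore
$$\iint W\rho\,d\mu\,d\mu=2\sum_i\sigma_i^2\le\frac2{d^2}\iint W^2\,d\mu\,d\mu\le\frac{2\mu(\Omega)}d.$$
By transitivity, the inner integral on the left does not depend on $x$. ∎

*Proof of Theorem 2.* (a) Let $m$ be the projection of $\varphi$ on the constants. The left side of (15) is at most $\|\varphi-m\|^2/\inf d$, and $\|\varphi-m\|^2\le\mathcal E(\varphi)/\lambda_2(W)$. Apply Lemma 4.

(b) By edge-transitivity, $\rho$ is constant on links. Lemma 5 gives (S2) and shows that this constant is at most $2/d^2$.

(c) The mean network is connected because $w$ is positive near zero. By Lemma 5, only (S3) remains. The function $\rho$ depends only on the angle, and $\sqrt\rho$ obeys the triangle inequality.

Let $k\ge2$ and $\theta\le\pi/2$. For every $\theta'\in[\theta/2,\pi/2]$, two points at angle $\theta$ have a common point at angle $\theta'$ from both. Thus $\rho(\theta)\le4\rho(\theta')$. Lemma 5 gives $\rho(\theta)d'\le8/d$, where $d'$ is the part of the degree contributed by angles in $[\theta/2,\pi/2]$. There are two cases.

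- If the cap of radius $\theta$ has mass at least $d/4$, then at least half of that mass lies beyond $\theta/2$. So $d'\ge w(\theta)d/8$.
- Otherwise $d'\ge d/4$, since angles up to $\pi/2$ contribute at least $d/2$.

In both cases, $w(\theta)\rho(\theta)\le64/d^2$. For $\theta>\pi/2$, we have $w(\theta)\rho(\theta)\le4w(\theta/2)\rho(\theta/2)\le256/d^2$.

For $k=1$, take $x,y$ at angle $\theta$, and integrate $\rho(x,y)\le2\rho(x,z)+2\rho(y,z)$ against the measure $\min\{W(x,z),W(y,z)\}\,d\mu(z)$. On the half-circle that starts at $x$ and passes through $y$, this minimum is at least $w(\theta)W(x,z)$. So the measure has mass at least $w(\theta)d/2$, and Lemma 5 gives $w(\theta)\rho(\theta)\le16/d^2$.

(d) Write $\varphi_B$ for the $\mu$-mean of $\varphi$ on $B$. If $B,B'$ are balls of radius $r/8$ with centers at most $r/4$ apart, then $W\ge1/2$ on $B\times B'$. Hence, with absolute constants,
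$$\int_B(\varphi-\varphi_B)^2\,d\mu\lesssim\frac{\mathcal E(\varphi)}D,\qquad(\varphi_B-\varphi_{B'})^2\lesssim\frac{\mathcal E(\varphi)}{D^2}.$$
Chaining such balls along geodesics proves connectedness.

A maximal $r/8$-separated subset of $B(x,2r)$ has at most $\Lambda$ points, and the balls of radius $r/8$ around them cover $B(x,2r)$. Each of these balls is joined to $B(x,r/8)$ by a chain of at most eight steps. With $m=\varphi_{B(x,r/8)}$, we get
$$\int_{B(x,2r)}(\varphi-m)^2\,d\mu\lesssim\Lambda\,\mathcal E(\varphi)/D.$$
Since $d(x)\ge D/2$, Lemma 4 applies. ∎

**Remark 3.** In the small world with shortcuts, $W\ge q$, so $\lambda_2(W)\ge qn/(2d)$. The number $m$ in the proof of (a) serves for all $y$, so (16) gives $\rho\le8/(qnd)$ everywhere. Corollary 2 therefore applies with $K=\frac d{16}\min\{1,qn\}$.

## IV. Dual Radio Networks

We use the model of Costa and Barros [6].

**Definition 7.** Let $0<p<1$ and $0<r_S\le r_L\le1/4$. Place $n$ nodes independently and uniformly on the unit torus or the unit square. Each node is *dual* with probability $p$, independently, and *single* otherwise. Two nodes share a unit link if their distance is at most $r_S$, or if both are dual and their distance is at most $r_L$.

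A state consists of a position and a type. The capacity from a source $s$ to a set $\mathcal T$ of terminals is $C_{s;\mathcal T}=\min_{t\in\mathcal T}C_{s;t}$, where all nodes may relay.

**Theorem 3.** *For every $a>0$ there is a constant $c_a$ such that, if*
$$\epsilon=c_a\sqrt{\frac{\ln n\cdot\ln(4r_L/r_S)}{nr_S^2}}\le\frac12,$$
*then with probability at least $1-n^{-a}$ the conclusions of Theorem 1 hold, together with the following.*

*(i) On the torus and on the square, $C_{s;\mathcal T}=\min_{v\in\{s\}\cup\mathcal T}\deg v$ for all $s$ and $\mathcal T$. On the torus, single nodes have degree $(1\pm\epsilon)\pi nr_S^2$, and dual nodes have degree $(1\pm\epsilon)\pi n\big(r_S^2+p(r_L^2-r_S^2)\big)$.*

*(ii) On the torus, if $r_L^3/r_S$ is below a suitable absolute constant, then*
$$\lambda_2(G)=(1\pm\epsilon)\Big(1+O\Big(\frac{r_L^3}{r_S}\Big)\Big)\,\frac{\pi^2}2\cdot\frac{r_S^4+p^2(r_L^4-r_S^4)}{r_S^2+p^2(r_L^2-r_S^2)}.$$

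**Remark 4.** Theorem 4 of [6] places the capacity near $\pi n\big(r_S^2+p^2(r_L^2-r_S^2)\big)$. For one terminal, fixed $p$ and fixed $r_S<r_L$, part (i) shows that this value is too large if either endpoint is single, and too small if both are dual. The discrepancy comes from the independence asserted in [6, Lemma 5].

**Remark 5.** Dual devices do speed up diffusion. When $r_S\ll r_L$ and $r_L^3\ll r_S$, a fraction $p=r_S^2/r_L^2$ of them asymptotically doubles the spectral gap.

Put $D_S=\pi nr_S^2$ and $D_L=\pi pnr_L^2$, and note that $d(x)\ge D_S/4$. The implicit constants below are absolute. One estimate on the mean network is needed.

**Lemma 6.** *Let $R\ge2r_L$. For every state $x$ and every $\varphi$, there is a number $m$ such that all states $y$ within distance $R/2$ of $x$ satisfy*
$$\int W(y,z)(\varphi(z)-m)^2\,d\mu(z)\lesssim\frac{\ln(2R/r_S)}{D_S}\,\mathcal E(\varphi).$$

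*Proof.* Divide the domain into equal square cells of side between $r_S/5$ and $r_S/4$. Each cell $Q$ has mass of order $D_S$, and any two states in the same cell or in side-adjacent cells are linked. Writing $\varphi_Q$ for the mean on $Q$, we have
$$\sum_Q\int_Q(\varphi-\varphi_Q)^2\,d\mu\lesssim\frac{\mathcal E(\varphi)}{D_S},\qquad\sum_{Q\sim Q'}(\varphi_Q-\varphi_{Q'})^2\lesssim\frac{\mathcal E(\varphi)}{D_S^2}.$$
In particular, the mean network is connected.

In a square grid, with or without wrap-around, two vertices at distance $j$ have effective resistance $O(\ln(2+j))$; see [24, Chapter 2]. Let $m_S$ be the mean of $\varphi$ on the cell of $x$. Then every set $B$ of states within distance $R$ of $x$ satisfies
$$\int_B(\varphi-m_S)^2\,d\mu\lesssim\Big(\frac1{D_S}+\frac{\mu(B)\ln(2R/r_S)}{D_S^2}\Big)\mathcal E(\varphi).\tag{17}$$
The same argument applies to the dual states alone, with cells of scale $r_L$. It gives (17) for sets of dual states, with $r_L,D_L,m_L$ in place of $r_S,D_S,m_S$. Here $m_L$ is the mean over the dual states in the larger cell of $x$.

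If $D_L\le D_S$, the neighborhood of $y$ has mass at most $2D_S$. So (17) proves the claim with $m=m_S$.

If $D_L>D_S$, take $m=m_L$. The dual version of (17) handles the long-range neighbors of $y$. Applying (17) to the set that defines $m_L$, and using Jensen's inequality, gives
$$(m_L-m_S)^2\lesssim\frac{\ln(2R/r_S)}{D_S^2}\,\mathcal E(\varphi).$$
Together with (17), this handles the short-range neighbors, whose mass is at most $D_S$. ∎

*Proof of Theorem 3.* Lemma 6 with $R=2r_L$, followed by Lemma 4, shows that the mean network is $K$-spread with $K$ of order $D_S/\ln(4r_L/r_S)$. So Theorem 1 applies.

(i) Lemma 6 with $R=4$ covers all states $y$. By Jensen's inequality and $r_S\ge n^{-1/2}$,
$$\rho(x,y)\min\{d(x),d(y)\}\lesssim\frac{\ln n}{D_S}\quad\text{for all }x,y.$$
For large $c_a$, Corollary 1 therefore applies to every pair of nodes. The stated degrees are the two values of $d(x)$ on the torus.

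(ii) By Theorem 1, it suffices to compute $\lambda_2(W)$. For each $j\in\mathbb Z^2$, the functions equal to $\alpha_0e^{2\pi i\,j\cdot x}$ on single states and $\alpha_1e^{2\pi i\,j\cdot x}$ on dual states form an invariant space of $P$. Together these spaces span all functions. After division by $n^2$, the squared norm on each of them is
$$\mathsf m(\alpha)=\pi r_S^2\big((1-p)|\alpha_0|^2+p|\alpha_1|^2\big)+\pi p^2(r_L^2-r_S^2)|\alpha_1|^2.$$
The energy is $\mathsf a(\alpha)+\mathsf b_j(\alpha)$, where $\mathsf a(\alpha)=\pi r_S^2p(1-p)|\alpha_0-\alpha_1|^2$ and
$$\mathsf b_j(\alpha)=|(1-p)\alpha_0+p\alpha_1|^2\int_{|h|\le r_S}(1-\cos2\pi j\cdot h)\,dh+p^2|\alpha_1|^2\int_{r_S<|h|\le r_L}(1-\cos2\pi j\cdot h)\,dh.$$

Relative to $\mathsf m$, the form $\mathsf a$ has eigenvalue 0 at $\mathbf 1=(1,1)$. Its other eigenvalue is
$$\lambda^*=p+\frac{(1-p)r_S^2}{r_S^2+p(r_L^2-r_S^2)}\ge\frac{r_S}{3r_L}.$$
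For the inequality, use the first term if $p\ge r_S/(2r_L)$ and the second otherwise. The space $j=0$ thus contributes the eigenvalues $0$ and $\lambda^*$.

The average of $1-\cos2\pi j\cdot h$ over the circle $|h|=t$ is $1-J_0(2\pi|j|t)$, where $J_0$ is the Bessel function. The function $1-J_0$ increases near zero and is bounded away from zero elsewhere. Since $r_L^2\le r_L^3/r_S$ is small, every $j\ne0$ has $\mathsf b_j\ge\mathsf b$, where $\mathsf b=\mathsf b_{(1,0)}$. Also $0\le\mathsf b\le\beta\,\mathsf m$ with $\beta=2\pi^2r_L^2$.

Put $\eta=2\beta/\lambda^*=O(r_L^3/r_S)$, which we may assume is less than 1. Write $\alpha=c\mathbf 1+\alpha'$ with $\alpha'$ orthogonal to $\mathbf 1$ for $\mathsf m$. Then
$$(\mathsf a+\mathsf b)(\alpha)\ge\lambda^*\mathsf m(\alpha')+(1-\eta)\,\mathsf b(c\mathbf 1)-\frac{\mathsf b(\alpha')}\eta\ge(1-\eta)\,\mathsf b(c\mathbf 1)+\frac{\lambda^*}2\,\mathsf m(\alpha').$$
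As $\lambda^*/2\ge\beta$, the gap $\lambda_2(W)$ lies between $(1-\eta)\,\mathsf b(\mathbf 1)/\mathsf m(\mathbf 1)$ and $\mathsf b(\mathbf 1)/\mathsf m(\mathbf 1)$. Expanding the cosine gives
$$\mathsf b(\mathbf 1)=(1+O(r_L^2))\,\frac{\pi^3}2\big(r_S^4+p^2(r_L^4-r_S^4)\big),$$
and dividing by $\mathsf m(\mathbf 1)$ yields the formula. ∎

## V. Conclusions

A random network can follow its mean without any independence across cuts. Independence of the node states is enough, provided that the mean network is $K$-spread with $K$ well above $\ln n$. All flow energies and all low eigenvalues are then determined up to a small relative error. On spheres and on sampled symmetric graphs, this requires nothing beyond the expected degree. For dual radio networks in the range of Theorem 3, the capacity is fixed by the degrees of the endpoints, while the benefit of a few dual devices shows in the spectral gap. We do not know whether the factor $\ln(4r_L/r_S)$ in that theorem is needed.
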